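# The cost of binary information in formation control

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how much control authority a formation needs when its agents only sense the signs of their relative position errors. The agents are chains of $r$ integrators, and one of them is a leader that does not cooperate. The inputs are bounded by $U$. The maneuvers of the leader and the matched disturbances are arbitrary signals whose bounds add up to $D$. For double integrators, we show that $U>3D$ is sufficient for exact formation on every connected graph, without velocity measurements or communication. The condition is also necessary whenever an edge of the leader is a bridge. On such graphs the critical ratio $U/D$ grows exponentially with $r$, whereas it equals one under exact measurements. If $k$ edges join a component of followers to the leader, the ratio must be at least $\exp(cr/\sqrt k)$ up to a polynomial factor. The order $r/\sqrt k$ is attained by undisturbed followers that share their bits, know a bound on the initial state of the leader, and start from a suitable deployment.

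## 1 Introduction

A sensor that only reports whether a neighbor is ahead of or behind its prescribed place is the simplest one with which a formation can be controlled. Jafarian and De Persis [1] showed that it is enough to bring strictly passive agents exactly into formation. Their controllers also track an unknown reference velocity and reject matched disturbances, provided that these signals come from known exosystems. Thus binary information need not cost any accuracy. It is natural to ask whether it costs something else, especially when no model of the leader or of the disturbances is available. We show that it costs control authority, and we measure how much.

*Literature review.* Sign protocols for single integrators were studied in [2], and sign-based tracking of a maneuvering leader in [3]. For a single integrator, a relay rejects every disturbance whose bound is below its own amplitude. The same is possible for a chain of any length if its output is measured exactly, by combining an exact differentiator [4] with a higher-order sliding mode controller [5]. The designs in [6,7] use finitely many measurement values, but they quantize the whole state.

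Closest to our setting are the sampled second-order sliding mode controllers of [8,9], which avoid the derivative of the output and come with sufficient conditions on the gains. Our law for double integrators raises its gain for a while after each change of sign, as the law of [9] does. One-bit measurements are also studied in [10,11,12], where the issue is the number of bits or the possibility of estimation. We are not aware of earlier lower bounds, beyond the trivial one, on the authority that an arbitrary controller needs when it sees only the sign of the output.

*Main contribution.* Let $U$ bound the inputs, and let $D$ bound the combined effect of the leader's maneuvers and the disturbances. We prove three results.

1. For double integrators, $U>3D$ allows exact formation on every connected graph and from every initial state. Each follower samples one bit from one neighbor, and its input takes four values. If $U\le 3D$ and an edge of the leader is a bridge, no controller succeeds, whatever its memory or sampling rate (Theorem 1).
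2. For agents of order $r\ge2$, the critical ratio on graphs with such a bridge lies between $\frac18(9/8)^r$ and $e^{17r}$. The upper bound holds on every connected graph (Theorem 2).
3. Additional sensors reduce the cost according to a square-root law. With $k$ edges between a component of followers and the leader, a ratio $\exp(cr/\sqrt k)$ is necessary up to a polynomial factor, even if those followers communicate freely. A ratio $\exp(Cr/\sqrt k)$ times a polynomial factor is sufficient if they are undisturbed, share their bits, and are suitably deployed for a known range of initial states of the leader (Theorem 3).

Several of our tools have a history. Restarting at a larger scale is the zooming idea of [13], and changes of time scale are standard for integrator chains [14]. Sampling a signal at its crossings with a sinusoid goes back to [15]. The Chebyshev trade-off behind the square root appears in sigma-delta modulation [16] and in Littlewood-type problems [17]. Blaschke products are a classical tool for performance limits of linear feedback [18]. Here they produce disturbances that a sign sensor cannot see.

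Section 2 states the problem. Section 3 reduces exact formation to boundedness and settles the case of double integrators. Section 4 treats agents of higher order, and Section 5 treats several sensors on the leader. Section 6 concludes. The classical facts (A1)–(A4) are stated in the Appendix.

*Notation.* Throughout, $r\ge2$. The *state* of a signal $f$ is $(f,\dot f,\dots,f^{(r-1)})$, and $f$ *starts from rest* if its initial state is zero. Bounds on $r$-th derivatives hold almost everywhere. We write $a_+=\max(a,0)$. The function $\operatorname{sgn}$ takes the values $-1,0,1$. A *reading* of a real number $a$ is any $b\in\{-1,1\}$ with $ba\ge0$.

## 2 Preliminaries

### 2.1 The multi-agent system

The agents are the nodes $0,1,\dots,N$ of a connected undirected graph $G$, and agent $0$ is the leader. As in [1], the sensors act on each coordinate separately, so we take the positions to be scalar. The dynamics are

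$$x_0^{(r)}=d_0,\qquad x_i^{(r)}=u_i+d_i,\qquad |u_i|\le U,\qquad i=1,\dots,N.$$

The signals $d_i$ are measurable and unknown, with $|d_0|\le D_0$ and $|d_i|\le D_1$ for $i\ge1$. Given constant offsets $x_i^*$, define the errors $z_i=x_i-x_0-x_i^*$ and $z_0=0$. Then

$$z_i^{(r)}=u_i+w_i,\qquad w_i=d_i-d_0,\qquad |w_i|\le D:=D_0+D_1. \tag{1}$$

We assume $D>0$. Every signal $w$ with $|w|\le D$ occurs as a *common disturbance* $w_1=\dots=w_N=w$. Indeed, take $d_0=-wD_0/D$ and $d_i=wD_1/D$. The edge $\{i,j\}$ senses only the sign of $z_i-z_j$.

A *team* is a connected component of the graph obtained by deleting the leader. Its *degree* $k$ is the number of edges that join it to the leader. When a team is under discussion, its members adjacent to the leader are numbered $1,\dots,k$. A team of degree one exists exactly when some edge of the leader is a bridge. The leader relays no information.

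### 2.2 Problem statement

A controller achieves *exact formation* from a given initial state if $z_i(t)\to0$ for all $i$, along every solution and for all admissible disturbances. By (A2), the whole state of each $z_i$ then tends to zero. We look for the ratios $U/D$ that make this possible.

The positive results of Theorems 1 and 2 use *local controllers*. A spanning tree rooted at the leader is fixed. Each follower reads only the edge to its parent, finitely many times in each bounded interval. All followers run the same rule, which does not depend on $G$ or $N$.

The negative results apply to a much larger class. We grant a team continuous access to the record

$$Y=\big(\operatorname{sgn}z_1,\dots,\operatorname{sgn}z_k,\ (z_i-z_j)_{i,j\text{ in the team}}\big).$$

A *controller* is any rule that specifies, for each $T$, which pairs $(Y,u)$ on $[0,T)$ are allowed. Allowed pairs satisfy $|u_i|\le U$, and their restrictions are allowed. The rule may depend on the initial state. A trajectory of (1) is a *solution* if its pair is allowed on each bounded initial interval. We only require that every solution on $[0,T)$, $T\ge0$, can be continued to $[0,\infty)$ for every admissible continuation of the disturbances. This class includes sampled and event-triggered controllers, as well as discontinuous laws with forward complete Krasowskii solutions.

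*Discussion about the information pattern.* All the lower bounds rest on the following consequence of the definition.

**Substitution principle.** Take a solution with common disturbance $w$. Let $\phi$ vanish before $t_1$ and start from rest at $t_1$. Suppose that on $[t_1,t_2)$

$$|w+\phi^{(r)}|\le D,\qquad \operatorname{sgn}(z_i+\phi)=\operatorname{sgn}z_i,\quad i=1,\dots,k.$$

Then adding $\phi$ to all the errors of the team, with the same inputs, gives a solution on $[0,t_2)$.

## 3 Analysis

### 3.1 From bounded errors to exact formation

We first consider the easier task of keeping one chain bounded. A *holding scheme* with $k$ sensors and *authority* $U_0$ consists of

- probing signals $\psi_1,\dots,\psi_k$ with bounded derivatives of orders $0,\dots,r$;
- a period $\theta>0$;
- a causal rule that computes $u$ from readings of $y+\psi_i+\nu_i$ at the times $0,\theta,2\theta,\dots$, with $|u|+|\psi_i^{(r)}|\le U_0$ whatever the readings are.

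We require constants $\eta,M>0$ with the following property. If $y^{(r)}=u+w$ starts from rest, $|w|\le1$ and $|\nu_i|\le\eta$, then $|y^{(j)}|\le M$ at all times for $j<r$. By (A2) it suffices to bound $y$ itself. The scheme is *plain* if $k=1$ and $\psi_1=0$.

A sign does not change when its argument is multiplied by a positive function. A holding scheme can therefore be made to converge by speeding up its clock. For $H>0$ and $0<\beta\le1$, set

$$h(t)=H(1+t/H)^{-\beta},\qquad \sigma(t)=\int_0^t\frac{ds}{h(s)}. \tag{2}$$

To *run the scheme on the clock (2)* for a plant $z^{(r)}=u+w$ is to read $z+h^r\psi_i(\sigma)+\nu_i$ whenever $\sigma$ is a multiple of $\theta$, and to apply at time $t$ the input that the scheme prescribes at time $\sigma(t)$.

**Proposition 1.** *Given a holding scheme and $0<\varepsilon<1$, there are positive constants $\beta_0,\eta_0,M_0$ and an integer $L$ with the following property. Run the scheme on the clock (2), with $\beta\le\beta_0$ and any $H$. Suppose that*

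$$|w|\le1-\varepsilon,\qquad |z^{(j)}(0)|\le\eta_0H^{r-j}\ \ (j<r),\qquad |\nu_i|\le\eta_0h^r.$$

*Then $|z|\le M_0h^r$. If the scheme is plain, no $L$ consecutive readings are equal.*

*Proof.* Write $z(t)=h(t)^r\xi(\sigma(t))$ and $\partial=d/d\sigma$. For any $f$,

$$\frac{d}{dt}\big(h^mf(\sigma)\big)=h^{m-1}(\partial+m\dot h)f,\qquad \dot h=-\frac{\beta}{1+(1+\beta)\sigma}.$$

Hence, for $j\le r$,

$$h^{j-r}z^{(j)}=\partial^j\xi+\sum_{l<j}c_{jl}(\sigma)\,\partial^l\xi,\qquad |c_{jl}|\le C_r\beta, \tag{3}$$

where $C_r$ does not depend on $H$. In particular, the initial state of $\xi$ is $O(\eta_0)$. Choose a compactly supported $\rho$ with the same initial state and with $C^r$ norm $O(\eta_0)$. Then $y=\xi-\rho$ starts from rest and satisfies

$$\partial^ry=u+\tilde w,\qquad \tilde w=w-\partial^r\rho-\sum_{l<r}c_{rl}\,\partial^l(y+\rho).$$

The sensors read $y+\psi_i+(\rho+\nu_i/h^r)$.

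For small $\eta_0$, the last bracket is at most $\eta$ in modulus. For small $\beta_0$ and $\eta_0$, we also have $|\tilde w|\le1-\varepsilon/2$ as long as $\max_{j<r}|\partial^jy|\le M+1$. During that time $y$ is a trajectory of the holding scheme, so by causality the maximum is at most $M$. It therefore never reaches $M+1$. This proves the bound on $z$.

Now let the scheme be plain, and suppose that $L$ consecutive readings equal $b$. Add $b\varepsilon/2$ to $\tilde w$ between the first and the last of them. The same readings remain valid, so we obtain another trajectory of the scheme with the same input. Both trajectories are bounded by $M$. Thus $\frac{\varepsilon}{2}((L-1)\theta)^r/r!\le2M$, which fails for large $L$. ∎

**Proposition 2.** *Suppose that a plain holding scheme with authority $U_0$ exists and that $U>U_0D$. Then a local controller achieves exact formation on every connected graph, from every initial state.*

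*Proof.* Choose the unit of length so that $U=U_0$. Then $D=1-\varepsilon$ for some $\varepsilon>0$. Each follower performs runs $m=1,2,\dots$. Run $m$ starts at a time $t_m$, with $t_1=0$. It restarts the scheme on the clock (2) with $H=m(1+t_m)$ and $\beta=1/m$. The run is abandoned as soon as $L$ consecutive readings are equal, and the next one begins.

Call a signal *decaying* if it is bounded in modulus by $C(1+t)^{-\alpha}$ for some $C,\alpha>0$. A follower with error $z$ reads $z+\nu$, where $-\nu$ is the error of its parent. We show that $z$ is decaying if $\nu$ is. Since $z_0=0$, induction along the tree then proves the claim.

Because $z^{(r)}$ is bounded,

$$|z^{(j)}(t_m)|\le C'(1+t_m)^{r-j}\le C'H^{r-j}/m,\qquad j<r,$$

with $C'$ independent of $m$. During run $m$ we have $h\ge m(1+t)^{-1/m}$, where $t$ is the absolute time. Hence $|\nu|/h^r\le Cm^{-r}$ once $m\ge r/\alpha$. Proposition 1 thus applies to every run with large enough $m$. Therefore some run is never abandoned.

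Fix a time $t$ in that run and put $\bar\nu=\sup_{s\ge t}|\nu(s)|$. Divide the next $2rL$ readings into blocks of length $L$, and keep every second block. Each block contains both values, so its time span contains a point where $|z|\le\bar\nu$. Since $|\partial\ln h|=|\dot h|\le1$, the function $h$ varies by a bounded factor over these blocks. The $r$ points are therefore within $O(h)$ of $t$, and at least a fixed multiple of $h$ apart. Interpolating at them and using (A1) gives $|z(t)|=O(\bar\nu+h^r)$. So $z$ is decaying. ∎

The sampling rate of this controller grows without bound. This cannot be avoided, since a disturbance can create and remove an error of fixed size in any sampling gap of fixed length.

### 3.2 Double integrators

Let $r=2$, $|w|\le1$ and $U_0>3$. Let $b$ be the latest reading. Let $t^*$ be the last sampling time at which the reading changed, with $t^*=0$ initially. Consider the law

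$$u(t)=\begin{cases}-b\,U_0, & t-t^*<1,\\ -b\,(U_0-1)/2, & t-t^*\ge1.\end{cases} \tag{4}$$

**Theorem 1.** *Let $r=2$.*

*(i) If $U>3D$, a local controller with four input values achieves exact formation on every connected graph, from every initial state.*

*(ii) If $U\le3D$ and some team has degree one, then no controller achieves exact formation from any initial state with $z_1(0)\ne0$.*

*Proof.* (i) By Proposition 2, it suffices to show that (4) is a plain holding scheme for every $U_0>3$. Put

$$V=U_0-1,\qquad \epsilon=\frac{U_0-3}{2},\qquad \eta=\theta^2,$$

so that $(U_0+1)/2=V-\epsilon$. We claim that, for small $\theta$, at every time $t^*$

$$-\eta\le by\le\eta+V\theta,\qquad -2\theta\le b\dot y\le V. \tag{5}$$

This holds initially. Assume it at some $t^*$. By symmetry and a shift of time, take $b=1$ and $t^*=0$.

Until the next change of reading, $-(U_0+1)\le\ddot y\le-\epsilon$. That change therefore occurs at a finite time $T\ge\theta$. With $S=T-\theta$, we have $y(S)\ge-\eta$ and $y(T)\le\eta$. By concavity, $\dot y(T)\le2\theta$. The function

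$$g(t)=V(1-t)_+-\dot y(t)$$

satisfies $g(0)\ge0$ and $0\le\dot g\le2+\epsilon$ on $[0,T]$. We bound $v=-\dot y(S)$ in three cases.

- If $S\le1/2$, then $v\le2\theta+(U_0+1)/2$.
- If $1/2\le S\le1$, Taylor's formula at $S$ gives $y(0)\ge y(S)+Sv-(U_0+1)S^2/2$. Hence $v\le(U_0+1)/2+O(\theta)$.
- If $S\ge1$, then $g(S)=v$ and
$$v-\frac{2+\epsilon}{2}\le\int_{S-1}^Sg\le\int_0^Sg=\frac V2+y(0)-y(S)\le\frac V2+O(\theta).$$

The constants in $O(\theta)$ depend only on $U_0$. In every case $v\le V-\epsilon/2+O(\theta)$. For small $\theta$ it follows that $-\dot y(T)\le v+(U_0+1)\theta\le V$, and then that $-y(T)\le\eta+V\theta$. This proves (5) at time $T$ with $b=-1$.

On $[0,T]$ we have $y\le y(0)+V/2$ because $g\ge0$, and $y\ge\min(y(0),y(T))$ by concavity. Thus $y$ is uniformly bounded.

(ii) We may take $D=1$ and $U=3$. Write $z=z_1$, and suppose that all solutions converge. Fix $\ell>0$. Say that a solution on $[0,t_0)$ *departs at $t_0$ with sign $b$* if every continuation with common disturbance $w=b$ satisfies

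$$b\,z(t_0+t)>t^2,\qquad 0<t<\ell.$$

Since $z(0)\ne0$ and $|\ddot z|\le4$, there is a departure at time $0$ if $\ell$ is small. There is also a departure whenever $z(t_0)=0$ and $b\dot z(t_0)\ge2\ell$. Indeed, $b\ddot z\ge-2$ then gives $bz(t_0+t)\ge2\ell t-t^2$.

Consider a departure, with $t_0=0$ and $b=1$ for simplicity, and continue the solution with $w=1$. Then $z(\ell)\ge\ell^2$. Since $z\to0$, the time

$$t_1=\inf\{t\ge\ell:\ z(t)<\ell^2\}$$

is finite. It satisfies $z(t_1)=\ell^2$ and $\dot z(t_1)\le0$.

Set $\phi(t)=-(t-t_1+\ell)_+^2$. This amounts to reversing the disturbance during the last $\ell$ units of time. On $(0,\ell)$ we have $|\phi|\le t^2<z$, and on $[\ell,t_1)$ we have $|\phi|<\ell^2\le z$. By the substitution principle, $z+\phi$ is a solution up to $t_1$. At $t_1$ it vanishes and has velocity at most $-2\ell$, so it departs there with sign $-1$.

Repeat the construction. Each step advances time by at least $\ell$ and leaves the past unchanged. In the limit we obtain a solution with $|\dot z|\ge2\ell$ at arbitrarily large times, which is a contradiction. ∎

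**Corollary 1.** *If an edge of the leader is a bridge, and in particular if $G$ is a tree, double integrators can achieve exact formation from every initial state if and only if $U>3D$.*

**Remark 1.** Damping does not lower the constant. Consider one follower with $\ddot z=f(\dot z)+u+w$, where $f$ is globally Lipschitz, $f(0)=0$, $D=1$ and $1\le U<3$. Choose $\lambda\in((U-1)/2,1)$. In the proof of (ii), multiply $t^2$, $\ell^2$, $2\ell$ and $\phi$ by $\lambda$. Comparison with $\dot v=f(v)-(U-1)$, $v(0)=2\lambda\ell$, gives the departure inequality for small $\ell$. The substituted trajectory needs the disturbance $1-2\lambda+O(\ell)$, which is admissible. Hence exact formation is again impossible. The case $f(v)=-v$ is the strictly passive agent simulated in [1].

## 4 Formation control with agents of higher order

### 4.1 A holding scheme for every order

The scheme below sweeps the sensors across the unknown trajectory. It recovers the trajectory from the crossing times and follows the estimate through a linear filter.

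**Proposition 3.** *For all $r\ge2$ and $k\ge1$ there is a holding scheme with $k$ sensors and authority $10.5\,rk\exp(14r/\sqrt k)$. There is also a plain holding scheme with authority less than $e^{17r}$.*

*Proof.* Write $y=p-q$, where $p^{(r)}=u$, $q^{(r)}=-w$, and both signals vanish for $t\le0$. The controller knows $p$. Set

$$\gamma=\frac r{\sqrt k},\qquad \omega=\frac\pi k,\qquad T=\frac{rk}9,\qquad \Gamma=e^{12\gamma},\qquad K=r+2,$$

$$E=\Gamma K+\Gamma\omega^{-r}+2^r,\qquad A=2k(E+2).$$

*Tracking.* In this proof $\partial=d/dt$. Let $P$ be a polynomial of degree less than $r$ with $|P|\le1$ on $[-T,0]$. By (A3),

$$\big|((1+2\partial)^rP)(0)\big|\le\sum_{j\ge0}\frac{(4r^3/T)^j}{j!^2}\le\exp\big(4\sqrt{r^3/T}\big)=\Gamma.$$

By the Hahn–Banach theorem, there is a signed measure $\mu$ on $[0,T]$, of total variation at most $\Gamma$, such that $\mu*P=(1+2\partial)^rP$ for all polynomials of degree less than $r$.

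Let $F=(1+2\partial)^{-r}$ be the causal filter with zero initial state. The identity $\partial(1+2\partial)^{-1}=\frac12\big(1-(1+2\partial)^{-1}\big)$ shows that $\partial^rF$, like $F$, has norm at most one on $L^\infty$.

Given an estimate $\hat q$ that vanishes for $t<0$, choose $u$ so that $p=\mu*F\hat q$. We claim that, as long as $|\hat q-q|\le K$,

$$|u|\le\Gamma(K+1),\qquad |y|\le E. \tag{6}$$

The first bound follows from $u=\mu*\big(Fq^{(r)}+\partial^rF(\hat q-q)\big)$. For the second, put $f=Fq$, so that $|f^{(r)}|\le1$ and

$$y=\mu*F(\hat q-q)+\big[\mu*f-(1+2\partial)^rf\big].$$

The bracket vanishes when $f$ is replaced by its Taylor polynomial of degree $r-1$ at the current time. Its modulus is therefore at most $\Gamma T^r/r!+2^r$. Since $T^r/r!\le(ek/9)^r\le\omega^{-r}$, this proves (6).

*Estimation.* Use the probing signals $\psi_i(t)=A\sin\big(\omega(t-i-\tfrac12)\big)$. Take $\eta\le1$, and take $\theta$ with $1/(4\theta)$ an integer. In the slot $[n,n+1]$, use the sensor $i\equiv n \pmod k$.

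At the times $n+\frac14$ and $n+\frac34$, the signal $\psi_i$ has opposite signs and modulus $A\sin(\pi/4k)\ge E+2$. If (6) holds up to time $n+1$, the reading therefore changes at some sampling time $s_n\in[n+\frac14,n+\frac34]$. By (6) and (A2), $\dot y$ is bounded independently of $n$, $\theta$ and $\eta$. Hence the known number $q_n=p(s_n)+\psi_i(s_n)$ satisfies

$$q_n=q(s_n)+O(\theta+\eta).$$

For $n<0$, put $s_n=n+\frac12$ and $q_n=0$, which is exact.

On $[n,n+1)$, let $\hat q$ be the polynomial that interpolates the $r$ pairs $(s_l,q_l)$ with $n-r\le l<n$. The nodes are at least $\frac12$ apart, and $|t-s_{n-j}|\le j+1$. By (A1),

$$|\hat q-q|\le\frac{(r+1)!}{r!}+O(\theta+\eta)\le K$$

for small $\theta$ and $\eta$. Induction on $n$ now gives (6) for all times.

To define the rule for arbitrary readings, saturate $u$ at $\Gamma(K+1)$, and use $s_n=n+\frac12$, $q_n=0$ when no change is seen. Since $\max(1,2\omega)^r\le e^{2\gamma}$, the authority is at most

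$$\Gamma(K+1)+A\omega^r\le\big(r+3+2k(r+6)\big)e^{14\gamma}\le10.5\,rk\,e^{14\gamma}.$$

*A plain scheme.* Take $k=1$. Let $\chi$ be the distribution function of a sum of $r$ independent variables uniform on $[0,1]$. It starts from rest, equals one for $t\ge r$, and satisfies $|\chi^{(j)}|\le2^j$ for $j\le r$.

Replace $\psi_1$ by $\chi\psi_1$, and set $\hat q=0$ for $t<2r$. On that interval $|q|\le(2r)^r/r!\le6^r$. Afterwards only slots with $n\ge r$ are used. The argument above therefore applies with $K=6^r$, which gives $A\le4\Gamma6^r$.

The signal $y+\chi\psi_1$ starts from rest, is bounded, and is driven by the input $u+(\chi\psi_1)^{(r)}$. Taking it as the plant output gives a plain scheme with authority at most

$$\Gamma(6^r+1)+A(\pi+2)^r\le5\cdot31^re^{12r}<e^{17r}.\qquad∎$$

### 4.2 Hidden disturbances

The lower bounds need a perturbation that vanishes at prescribed times and still grows almost as fast as the response to a constant disturbance. Given $\delta,a>0$ and positive numbers $\tau_1,\dots,\tau_n$, possibly repeated, define

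$$B(t)=\prod_{j=1}^n\frac{t-\tau_j}{t+\tau_j},\qquad \phi(t)=\delta\,\frac{t^r}{r!}\,\frac{2at}{(t+a)^2}\,B(t),\qquad t\ge0. \tag{7}$$

**Lemma 1.** *The function $\phi$ starts from rest, and $|\phi^{(r)}|\le\delta$ on $(0,\infty)$.*

*Proof.* The first claim is clear. The function $\phi$ is holomorphic on the closed right half-plane and is $O(|s|^{r-1})$ at infinity. The contour in Cauchy's formula for $\phi^{(r)}(t)$ can thus be moved to the imaginary axis. There $|B(s)|=1$ and $|s|\le|s-t|$. Therefore

$$|\phi^{(r)}(t)|\le\frac{r!}{2\pi}\int_{\mathbb R}\frac{|\phi(iv)|}{|iv-t|^{r+1}}\,dv\le\frac\delta\pi\int_{\mathbb R}\frac{a\,dv}{a^2+v^2}=\delta.\qquad∎$$

**Theorem 2.** *Let $r\ge2$.*

*(i) If $U\ge e^{17r}D$, a local controller achieves exact formation on every connected graph, from every initial state.*

*(ii) If $U\le\frac18(9/8)^rD$ and some team has degree one, then no controller achieves exact formation from any initial state with $z_1(0)\ne0$.*

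*Proof.* Part (i) follows from Propositions 2 and 3.

For (ii), normalize $U=1$ and put $\delta=D\ge8(8/9)^r$. Write $z=z_1$. The scaling $z(t)\mapsto\lambda^{-r}z(\lambda t)$ preserves $U$ and $D$, so we may assume $|z(0)|\ge1/r!$. It suffices to show that a solution with $|z(t_0)|\ge1/r!$ has a continuation that satisfies the same inequality at some time after $t_0+1$.

Continue the solution with $w=0$. Count a zero of $z$ once if $z$ changes sign there, and twice otherwise. By (A1), there are fewer than $r$ zeros in $(t_0,t_0+1)$, since otherwise $|z(t_0)|<1/r!$. One of the four open quarters of this interval thus contains $n\le r/4$ zeros. Move the origin of time to its left end, and call these zeros $\tau_1,\dots,\tau_n$.

Take $\phi$ from (7) with $a=5/4$. For a suitable choice of sign, $\pm\phi$ has the same sign as $z$ throughout $(0,\frac14)$. By Lemma 1 and the substitution principle, $z\pm\phi$ is a solution up to time $\frac14$. Continue it with the disturbance $\pm\phi^{(r)}$, and call the result $z'$.

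The inputs of $z$ and $z'$ agree before time $\frac14$ and differ by at most $2$ afterwards. Also $B(a)\ge(2/3)^{r/4}$, and $\frac54(\frac23)^{1/4}\ge\frac98$. Hence

$$|z'(a)-z(a)|\ge\phi(a)-\frac2{r!}\ge\frac1{r!}\left(\frac\delta2\Big(\frac98\Big)^r-2\right)\ge\frac2{r!}.$$

One of the two solutions therefore has modulus at least $1/r!$ at time $a$. ∎

## 5 Formation control with several sensors on the leader

With several sensors, a perturbation cannot have the same sign as all the errors. It has to be smaller than each of them. The next lemma provides the required minorant.

**Lemma 2.** *Let $|f^{(r)}|\le1$ on a closed interval $I$ of length one, and let $\max_I|f|\ge2/r!$. Then there are $\lambda_1,\dots,\lambda_r\in I$ such that*

$$|f(t)|\ge\frac1{r\cdot r!}\prod_{j=1}^r|t-\lambda_j|,\qquad t\in I.$$

*Proof.* Let $\lambda_r$ maximize $|f|$, and fix $\varepsilon>0$. For a finite set $S\subset I\setminus\{\lambda_r\}$, let $\Phi(S)$ be the product of all mutual distances in $S\cup\{\lambda_r\}$, divided by $\prod_{s\in S}(|f(s)|+\varepsilon)$. By compactness, some $S^*=\{\lambda_1,\dots,\lambda_{r-1}\}$ maximizes $\Phi$ among sets of $r-1$ points. These are weighted Fekete points.

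Take $t\notin\{\lambda_1,\dots,\lambda_r\}$ and put $S=S^*\cup\{t\}$. The divided difference of $f$ on $S\cup\{\lambda_r\}$ has modulus at most $1/r!$, by (A1). Its term at $\lambda_r$ has modulus at least $2/r!$. Its term at $s\in S$ has modulus at most

$$\frac{\Phi(S\setminus\{s\})}{\Phi(S)}\le\frac{\Phi(S^*)}{\Phi(S)}=\frac{|f(t)|+\varepsilon}{\prod_{j=1}^r|t-\lambda_j|}.$$

There are $r$ such terms, so the last quotient is at least $1/(r\cdot r!)$. Let $\varepsilon\to0$ along a sequence for which the points $\lambda_j$ converge. ∎

**Theorem 3.** *Consider a team of degree $k$. Put $\gamma=r/\sqrt k$ and $c=1/192000$.*

*(i) Suppose that the followers are undisturbed ($D_1=0$), that they share their readings, and that*

$$U\ge11\,rk\,e^{14\gamma}D.$$

*Then for every $R>0$ there are initial states of the followers and a sampled controller that bring the team into exact formation for every initial state of the leader of norm at most $R$.*

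*(ii) For any $D_0,D_1$, suppose that*

$$U<\frac{e^{c\gamma}}{75\,r^2k^{3/2}}\,D.$$

*Then no controller brings the team into exact formation from any initial state with $z_1(0),\dots,z_k(0)\neq0$.*

*Proof.* (i) Choose the unit of length so that $D=0.99$. Use the first scheme of Proposition 3, with $\varepsilon=0.01$ in Proposition 1. Introduce a virtual center $\bar x$ with $\bar x^{(r)}=u$, starting from rest, and put $z=\bar x-x_0$. Prescribe the motions

$$x_i=\bar x+x_i^*+h^r\psi_i(\sigma),$$

with $\psi_i=0$ for the members that are not adjacent to the leader. This fixes the initial states and the inputs of the followers. The edges of the leader read $z_i=z+h^r\psi_i(\sigma)$, as required.

For small $\beta$ and large $H$, Proposition 1 gives $z_i=O(h^r)\to0$. By (3), applied to $\psi_i$, we have $u_i=u+\psi_i^{(r)}(\sigma)+O(\beta)$. Since $10.5<11\cdot0.99$, the bound $|u_i|\le U$ holds for small $\beta$.

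(ii) If $U<D$, the constant disturbance $w=D$ makes the errors diverge. Assume therefore that $U=1\ge D$, and put $\delta=D/r$. Then

$$75\,rk^{3/2}e^{-c\gamma}<\delta\le1/r. \tag{8}$$

In particular, $r\ge7$.

Call a solution on $[0,\infty)$ *separated at $t_0$* if its disturbance is common, vanishes after $t_0$, and

$$\max_{[t_0,t_0+1]}|z_i|\ge2/r!,\qquad i=1,\dots,k.$$

After a scaling as in Theorem 2, any solution with $w=0$ is separated at $0$. We will show that a solution separated at $t_0$ can be changed after $t_0$ into one that is separated at some time beyond $t_0+1$.

This suffices. At a time of separation, the Taylor polynomial of degree $r-1$ of $z_1$ reaches modulus $1/r!$ within one unit of time. The state of $z_1$ is thus bounded away from zero at these times. Later changes do not affect that state, so the limiting solution does not converge.

*Step 1: a family of indistinguishable solutions.* Lemma 2 gives $r$ points of $[t_0,t_0+1]$ for each of $z_1,\dots,z_k$. Put $\tau=1/(96k)$, and divide the interval into $48k$ pieces of length $2\tau$. The interior of some piece contains $n\le r/48$ of the points, counted with multiplicity. Move the origin of time to its left end, and call these points $\tau_1,\dots,\tau_n$. Set

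$$T=1000,\qquad Q=\lceil r\sqrt k\,\rceil,\qquad a=\frac{T(r+1)}{Q+2},$$

and take $\phi$ from (7). These parameters satisfy

$$r\le Q,\qquad Q+1\le2r\sqrt k,\qquad \frac\tau a\le\frac1{48000\sqrt k},\qquad \frac{Q\tau}T\ge2c\gamma. \tag{9}$$

Let $0\le t\le\tau$, and let $\lambda$ be one of the $r$ points of $z_i$. If $\lambda\notin(0,2\tau)$, then $t\le|t-\lambda|$. Otherwise $\lambda$ contributes a factor to $B$, and $t\,|t-\lambda|/(t+\lambda)\le|t-\lambda|$. The remaining factors of $B$ have modulus at most one, and $2at/(t+a)^2\le\frac12$. Lemma 2 and (8) give

$$|\phi(t)|\le\frac{r\delta}2|z_i(t)|\le\frac12|z_i(t)|,\qquad 0\le t\le\tau.$$

For $l=0,1,\dots,k$, we may therefore add $(l/k)\phi$ to the errors up to time $\tau$. Continue the resulting solution with the disturbance $(l/k)\phi^{(r)}$ until time $T$, and with zero disturbance afterwards.

Suppose that none of these $k+1$ solutions is separated at $T$. Then there are an index $i$ and two solutions $l>l'$ in both of which $|z_i|<2/r!$ on $[T,T+1]$. Let $y$ be the difference of these two errors. It starts from rest at time $0$, and on $[0,T]$

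$$y^{(r)}=\frac{l-l'}k\,\phi^{(r)}+\Delta u,\qquad |\Delta u|\le2,\qquad \Delta u=0\ \text{ on }[0,\tau).$$

We derive incompatible bounds on

$$J=\int_0^Ty^{(r)}(t)\,(1-t/T)^Q\,dt.$$

*Step 2: an upper bound.* On $[T,T+1]$ we have $|y|\le4/r!$ and $|y^{(r)}|\le2$. The Taylor polynomial of degree $r-1$ of $y$ at $T$ is thus bounded there by $6/r!$. By (A3), $|y^{(j)}(T)|\le6^rj!/r!$ for $j<r$. Hence, for $r/2\le m<r$,

$$\left|\int_0^Ty^{(r)}(t)(1-t/T)^m\,dt\right|=\frac{m!}{T^m}\,\big|y^{(r-1-m)}(T)\big|\le6^rT^{-r/2}.$$

Put $m_0=\lceil r/2\rceil$. Apply (A4) to $x^{Q-m_0}$ with $d=\lfloor r/2\rfloor\ge r/3$, and multiply by $x^{m_0}$. This approximates $x^Q$ on $[0,1]$ by a combination of the powers $x^m$ with $m_0\le m<r$. The absolute values of the coefficients sum to at most $3^{r/2}$. The error is at most $2e^{-r^2/(18Q)}\le2e^{-\gamma/36}$. Since $|y^{(r)}|\le3$,

$$|J|\le6Te^{-\gamma/36}+(108/T)^{r/2}\le7Te^{-2c\gamma}. \tag{10}$$

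*Step 3: a lower bound.* Let $X$ be the $(r+1)$-th smallest of $Q+1$ independent variables uniform on $[0,T]$. Then $X/T$ has the beta density proportional to $x^r(1-x)^{Q-r}$. The mean of $X$ is $a$, and its variance is at most $a^2/(r+1)$. Integrating by parts $r$ times gives

$$\int_0^T\phi^{(r)}(t)(1-t/T)^Q\,dt=\frac{\delta T}{Q+1}\ \mathbb E\left[\frac{2aX}{(X+a)^2}\,B(X)\right].$$

By Chebyshev's inequality, the event $|X-a|\le a/2$ has probability at least $\frac12$. On this event the first factor is at least $\frac49$. Moreover, $(1-x)/(1+x)\ge e^{-3x}$ for $0\le x\le\frac12$, so on this event (9) gives

$$B(X)\ge e^{-12n\tau/a}\ge e^{-c\gamma}.$$

The expression inside the expectation is always at least $-\frac12$, and it can be negative only if $X<2\tau$. That event has probability at most

$$\binom{Q+1}{r+1}\Big(\frac{2\tau}T\Big)^{r+1}\le\Big(\frac{2e\tau}a\Big)^{r+1}\le1000^{-(r+1)}.$$

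The expectation is therefore at least $\frac15e^{-c\gamma}$. By (9), the contribution of $\Delta u$ to $J$ is at most $2Te^{-2c\gamma}/(Q+1)$ in modulus. Thus

$$J\ge\frac T{Q+1}\left(\frac\delta{5k}\,e^{-c\gamma}-2e^{-2c\gamma}\right). \tag{11}$$

Together, (10) and (11) give

$$\delta\le5k\big(2+7(Q+1)\big)e^{-c\gamma}\le75\,rk^{3/2}e^{-c\gamma},$$

which contradicts (8). One of the $k+1$ solutions is therefore separated at $T$. ∎

**Corollary 2.** *For undisturbed followers that share their readings, let $\kappa(r,k)$ be the infimum of the ratios $U/D$ for which the conclusion of Theorem 3(i) holds. There are absolute constants $c_1,c_2,c_3>0$ such that*

$$c_1\frac r{\sqrt k}\le\ln\kappa(r,k)\le c_2\frac r{\sqrt k}\qquad\text{whenever}\quad 1\le k\le c_3\Big(\frac r{\ln r}\Big)^2.$$

*Proof.* Whatever the deployment, the leader has an initial state of norm at most $R$ for which $z_1(0),\dots,z_k(0)\ne0$. Both parts of Theorem 3 thus apply. In the stated range, the logarithms of the polynomial factors are $O(\ln r)$. This is at most $c\gamma/2$ if $c_3$ is small. ∎

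**Remark 2.** The perturbations in all the lower bounds can be produced by the leader alone. If $D_0>0$, these bounds therefore remain valid, with $D_0$ in place of $D$, when the followers also measure their own absolute states exactly.

## 6 Conclusion

We studied formation control with binary information when the leader and the disturbances follow no known model. Exact formation is still possible, but it requires more authority than with exact measurements. On graphs with a bridge at the leader, the critical ratio is exactly three for double integrators and grows exponentially with the order of the agents. With $k$ sensors on the leader, its logarithm has order $r/\sqrt k$ in the setting and range of Corollary 2.

Several questions remain. The constants in Theorems 2 and 3 are not optimized, and we do not know the exact threshold for $r=3$, or for $r=2$ with $k\ge2$. The upper bound for several sensors assumes undisturbed followers and a prescribed deployment. Finally, we prove convergence only. The controllers may produce large transients, and bounding them is left open.

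## Appendix A. Polynomial approximation tools

Facts (A1)–(A3) are classical; see, for example, [19]. We write $\mathsf T_n$ for the Chebyshev polynomial of degree $n$.

**(A1) Interpolation.** Let $f^{(r-1)}$ be absolutely continuous, with $|f^{(r)}|\le C$. For distinct points $s_0,\dots,s_r$, the divided difference satisfies

$$\left|\sum_{j=0}^r\frac{f(s_j)}{\prod_{l\ne j}(s_j-s_l)}\right|\le\frac C{r!}.$$

If $P$ has degree less than $r$ and interpolates $f$ at $s_1,\dots,s_r$, with double nodes allowed, then $|f(t)-P(t)|\le\frac C{r!}\prod_{j=1}^r|t-s_j|$.

**(A2) Intermediate derivatives.** On an interval of length $\lambda$, for $j<r$,

$$\sup|f^{(j)}|\le C_r\big(\lambda^{-j}\sup|f|+\lambda^{r-j}\sup|f^{(r)}|\big).$$

In particular, if $f\to0$ and $f^{(r)}$ is bounded, then the state of $f$ tends to zero.

**(A3) V. Markov's inequality.** If $\deg P\le n$ and $|P|\le1$ on an interval of length $\lambda$, then on that interval

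$$|P^{(j)}|\le(2/\lambda)^j\,\mathsf T_n^{(j)}(1)\le\frac{(2n^2/\lambda)^j}{j!}.$$

For $\lambda=1$, the first inequality also gives $|P^{(j)}|/j!\le\mathsf T_n(3)\le6^n$.

**(A4) Approximation of monomials** [20,21]. For integers $n,d\ge1$ there is a polynomial $P$ of degree less than $d$ with $|x^n-P(x)|\le2e^{-d^2/(2n)}$ on $[0,1]$. The absolute values of its coefficients sum to at most $3^d$.

Indeed, $x^n=\mathbb E\,\mathsf T_{|S|}(x)$, where $S$ is a sum of $n$ independent random signs. Keep the terms with $|S|<d$ and apply Hoeffding's inequality. The bound on the coefficients follows from $\mathsf T_{j+1}=2x\mathsf T_j-\mathsf T_{j-1}$.
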